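# Discounted Multi-Agent Constrained POMDPs with Bounded Costs: An Exact Characterization of Value Functions and the Limits of Strong Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions of the constraint budget are optimal values of cooperative multi-agent constrained POMDPs with bounded costs, infinite-horizon discounting and independently randomizing agents. With countable observations and finite actions, the possible epigraphs are exactly the sets of points lying coordinatewise above some point of a nonempty compact set. For finite models with rational data, exactly one more condition is needed: membership, up to error $\varepsilon$, must have certificates checkable in time polynomial in $1/\varepsilon$. Two agents realize each such epigraph exactly, with no auxiliary constraints, at any prescribed rational discount factor. Two consequences follow for finite rational models satisfying Slater's condition on the unit cube of budgets. Every nonnegative Lipschitz function computable in time polynomial in $1/\varepsilon$ occurs as the duality gap. The subsets of the cube on which strong duality holds are exactly the effectively closed sets.

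## I. Introduction

In a finite single-agent constrained Markov decision process, the optimal discounted cost is a convex, piecewise linear function of the budget [2]. Under partial observability it remains convex, because one agent can mix any two policies. Lagrangian methods rest on this convexity.

Khan and Subramanian [1] formulated the corresponding problem for a team with asymmetric information and no common randomness, called an MA-C-POMDP. They proved that the policy space is compact and the costs are lower semicontinuous. They also asserted strong duality, which would make the value function convex. That assertion fails: their minimax argument treats the product measures on policy-profiles as a convex set, but a mixture of product measures need not be a product.

We ask what can be proved in its place. One might hope that a finite model has a piecewise algebraic value function, or that duality holds on finitely many intervals of budgets. We rule out both hopes by listing exactly the value functions that occur.

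### A. Related Work

Alatur, Ramponi, He and Krause [3] and Chen, Zhou and Huang [4] gave cooperative examples with a positive duality gap. Failure of strong duality is therefore known. Their examples do not identify the possible value functions or gaps.

Finite-horizon decentralized POMDPs are NEXP-complete [5] and hard to approximate [6]. Checking a computation by questioning separated agents is an idea from [5], [7]–[9]; Feige and Shamir [8] use a finite-state referee. We use this idea together with the probabilistically checkable proofs (PCPs) of [10], [11]. A hardness reduction builds a model for each instance and preserves one answer. Here one finite model must reproduce an entire real function exactly.

The form of our theorem follows the computational characterizations of first-order spectra [12], maxima of polynomial-time functions [13], and entropies of multidimensional shifts of finite type [14]. We know of no earlier such characterization for discounted teams, even without constraints.

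### B. Contributions

- Theorem 1 characterizes the value functions of bounded models and of finite rational models. The realizations can be made immune to side signals of maximal correlation at most any given $\rho<1$.
- Theorem 7 realizes every nonnegative certifiable Lipschitz function on the unit cube as a duality gap. Corollary 7.1 identifies where in the cube strong duality can hold, for finite rational models under Slater's condition.
- Corollary 7.2 shows that the trade-off region of every fixed finite rational model can be decided to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ if and only if $\mathrm E=\mathrm{NE}$.

### C. Organization

Section II gives the model. Section III states the characterization and reduces it to a construction, which Section IV carries out. Section V treats duality and planning, and Section VI concludes. The appendices contain two routine lemmas and the PCP theorem.

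### D. Notation

- Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm.
- There are $K\ge0$ constraints. We put $m=K+1$ and $\Sigma=\{0,1\}^m$.
- A finite or infinite word $x$ over $\Sigma$ has value $\operatorname{val}(x)=\sum_i2^{-i}x_i\in[0,1]^m$.
- $\mathrm E$ and $\mathrm{NE}$ denote deterministic and nondeterministic time $2^{O(n)}$.

## II. Model

We use the model of [1].

1. **Plant.** The initial state and observations have a fixed law. The next state and observations are drawn from a time-homogeneous kernel, given the current state $S_t$ and joint action $A_t$. Observation sets are countable and action sets are finite.

2. **Policy-profiles.** Each of $N$ agents remembers the common observations, its private observations and its own actions. Given this information, it draws its action independently of the others. The set of these behavioral profiles is $\mathcal U$.

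3. **Costs.** The immediate costs $c\in\mathbb R$ and $d\in\mathbb R^K$ are bounded. For a discount factor $\alpha\in(0,1)$,
$$J(u)=(C(u),D(u))=\mathbb E^{u}\sum_{t\ge1}\alpha^{t-1}\big(c(S_t,A_t),d(S_t,A_t)\big).$$

4. **Optimization problem.** At a budget $x\in\mathbb R^K$, the optimal and dual values are
$$\underline C(x)=\inf\{C(u):D(u)\le x\},\qquad \underline L(x)=\sup_{\lambda\ge0}\inf_{u}\big[C(u)+\langle\lambda,D(u)-x\rangle\big].$$
Strong duality means $\underline C(x)=\underline L(x)$. Slater's condition means $D(u)\le x-\zeta\mathbf 1$ for some $u$ and some slack $\zeta>0$.

We call this a *bounded model*. It is *finite rational* if its state and observation sets are finite and all its numerical data are rational. Its *trade-off region* is
$$\mathcal E=J(\mathcal U)+\mathbb R_+^m .$$
Since $J(\mathcal U)$ is compact (Lemma 8), $\mathcal E$ is the epigraph $\{(y,x):y\ge\underline C(x)\}$.

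A *pure policy* maps an agent's observation sequences to actions. A *$\rho$-correlated profile* of two agents is a random pair $(\sigma,\tau)$ of pure policies, independent of the plant, such that
$$\operatorname{Cov}(f(\sigma),g(\tau))\le\rho\sqrt{\operatorname{Var}f(\sigma)\operatorname{Var}g(\tau)}$$
for all bounded measurable $f,g$. Behavioral profiles are $0$-correlated, since each agent can make all its random draws in advance. By Witsenhausen's theorem [15], the definition also covers agents with access to an infinite i.i.d. sequence of external signal pairs, each of maximal correlation at most $\rho$.

## III. Characterization of Value Functions

**Definition 1 (Upper set).** An *upper set* is a set $U=R+\mathbb R^m_+$ with $R$ nonempty and compact.

For such a set, put $\phi(z)=\min_{r\in R}\max_i(r_i-z_i)$. This function is $1$-Lipschitz, and
$$z\in U\iff\phi(z)\le0,\qquad \phi(z+a\mathbf 1)=\phi(z)-a. \tag{1}$$

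**Definition 2 (Certifiable set).** An upper set $U$ is *certifiable* if some nondeterministic machine, given $z\in\mathbb Q^m$ and an integer $q\ge1$,

- runs in time polynomial in $q$ and the length of $z$;
- accepts if $z\in U$; and
- has no accepting computation if $z+q^{-1}\mathbf 1\notin U$.

**Theorem 1 (Characterization of Trade-off Regions).** Fix $K\ge0$, $\alpha\in(0,1)$ and $U\subseteq\mathbb R^{K+1}$.

(a) $U$ is the trade-off region of a bounded model with discount factor $\alpha$ if and only if it is an upper set.

(b) If $\alpha$ is rational, $U$ is the trade-off region of a finite rational model with discount factor $\alpha$ if and only if it is a certifiable upper set.

(c) Given $\rho\in[0,1)$, the models in (a) and (b) can be chosen with two agents and no common observations. They can further be chosen so that pure, behavioral and $\rho$-correlated profiles all give the same region $U$.

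In the construction, agent 2 spells out a cost vector, and the team is fined if the vector lies outside $U$ or the agents disagree about it.

**Definition 3 (Test).** Consider a discounted two-agent plant with finite observation sets and no common observations. It has a bounded immediate *payment* in $\mathbb R^m$ and a bounded nonnegative immediate *fault*. Suppose their expected discounted totals under pure policies $(\sigma,\tau)$ are $z(\tau)$ and $F(\sigma,\tau)$, the first depending only on $\tau$. The plant is a *test for $R$* if there are a constant $B$ and a bounded measurable map $\sigma\mapsto y(\sigma)\in\mathbb R^m$ such that:

- **(T1)** every point of $R$ equals $z(\tau)$ for some pair with $F(\sigma,\tau)=0$;
- **(T2)** $\|y(\sigma)-z(\tau)\|\le BF(\sigma,\tau)$ for all pairs;
- **(T3)** $\phi(z(\tau))\le BF(\sigma,\tau)$ for all pairs.

*Proof of Theorem 1.* Necessity in (a) and (b) is Lemma 8.

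For sufficiency, multiplying all immediate costs by a rational $a>0$ and adding $(1-\alpha)v$, with $v\in\mathbb Q^m$, turns $\mathcal E$ into $a\mathcal E+v$. Such maps preserve certifiability, so we may assume $R\subseteq[0,1]^m$.

Lemma 4 gives a test for $R$, and Lemma 5 gives a finite rational test when $U$ is certifiable. Lemma 9 changes the discount factor to $\alpha$. Lemma 2 then gives a model with region $U$ and property (c). ∎

**Lemma 2 (From Tests to Regions).** Given a test for $R$ and $\rho\in[0,1)$, choose an integer $\Theta\ge B\big(1+2m/(1-\rho^2)\big)$. Set
$$(c,d)=\text{payment}+\Theta\cdot\text{fault}\cdot\mathbf 1 .$$
Then pure, behavioral and $\rho$-correlated profiles all have trade-off region $U$.

*Proof.* By (T1), pure profiles attain all of $R$. It remains to show that every $\rho$-correlated profile has its cost vector in $U$.

Write $y,z,F$ for the resulting random variables, and let $z'$ be an independent copy of $z$. Fix a coordinate $i$ and a real $\theta$. Let $f,g,g'$ be the indicators of $y_i>\theta$, $z_i>\theta$ and $z'_i>\theta$. Then
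$$\mathbb E|f-g|\ge\operatorname{Var}f+\operatorname{Var}g-2\rho\sqrt{\operatorname{Var}f\operatorname{Var}g}\ge(1-\rho^2)\operatorname{Var}g=\tfrac{1-\rho^2}{2}\,\mathbb E|g-g'|.$$
Integrating over $\theta$ and applying Jensen's inequality gives
$$\mathbb E|z_i-\mathbb Ez_i|\le\mathbb E|z_i-z_i'|\le\tfrac{2}{1-\rho^2}\,\mathbb E|y_i-z_i|.$$
Sum over $i$ and use (T2) and (T3):
$$\phi(\mathbb Ez)\le\mathbb E\phi(z)+\mathbb E\|z-\mathbb Ez\|\le\Theta\,\mathbb EF .$$
By (1), the cost vector $\mathbb Ez+\Theta(\mathbb EF)\mathbf 1$ lies in $U$. ∎

**Lemma 3 (Admissible Prefixes).** Let $R\subseteq[0,1]^m$. There is a language $\mathcal L\subseteq\Sigma^*$ such that, for every $x\in\Sigma^{\mathbb N}$ and $z=\operatorname{val}(x)$:

(a) if $z\in U$, every nonempty prefix of $x$ is in $\mathcal L$;

(b) if $x_{1:n}\in\mathcal L$, then $\phi(z)\le3\cdot2^{-n}$;

(c) if $\phi(z)>0$, there is $n\ge2$ with $x_{1:n}\notin\mathcal L$ and $\phi(z)\le6\cdot2^{-n}$.

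If $U$ is certifiable, $\mathcal L$ can be chosen in $\mathrm{NE}$.

*Proof.* Take any language such that, for words $w$ of length $n$,
$$\phi(\operatorname{val}w)\le2^{-n}\ \Longrightarrow\ w\in\mathcal L\ \Longrightarrow\ \phi(\operatorname{val}w)\le2^{1-n}.$$
If $U$ is certifiable, the words for which its machine accepts $(\operatorname{val}w+2^{-n}\mathbf 1,\,2^n)$ form such a language in $\mathrm{NE}$.

Parts (a) and (b) follow from $\|z-\operatorname{val}(x_{1:n})\|\le2^{-n}$. For (c), take the least $n$ with $\phi(z)>3\cdot2^{-n}$. Since $\phi(z)\le1$, we have $n\ge2$. Now use (b) and the minimality of $n$. ∎

**Lemma 4 (A Countable Test).** Every nonempty compact $R\subseteq[0,1]^m$ has a test with countably many states.

*Proof.* Use discount factor $1/2$ and constant observations. Agents 1 and 2 play letters $\xi_t,x_t\in\Sigma$, and the state records $x_{1:t-1}$. The payment is $x_t/2$. The fault is $1$ if $\xi_t\ne x_t$ or $x_{1:t}\notin\mathcal L$, and $0$ otherwise.

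Then $z=\operatorname{val}(x)$. With $y=\operatorname{val}(\xi)$, we have $\|y-z\|\le F$. Lemma 3(a) gives (T1), and Lemma 3(c) gives $\phi(z)\le3F$. ∎

**Remark 1.** For $K=0$, Theorem 1 identifies the optimal values of finite rational discounted decentralized POMDPs. They are the reals $y$ for which $[y,\infty)$ is certifiable. These include $\pi$, $e$ and all real algebraic numbers.

**Remark 2.** For nonconvex $U$, the restriction $\rho<1$ is necessary, since a public uniform random variable makes the region convex.

## IV. A Finite Test Using Probabilistically Checkable Proofs

**Lemma 5 (A Finite Test).** If $R\subseteq[0,1]^m$ and $U$ is certifiable, then $R$ has a finite rational test.

A false $n$th digit can gain about $2^{-n}$. Checking one cell of a computation of length $2^{O(n)}$ may detect it with much smaller probability, which no fixed fine can offset. A PCP lets the plant detect it with discounted weight at least a constant times $2^{-n}$. The rest of this section proves Lemma 5, with $\mathcal L\in\mathrm{NE}$ from Lemma 3.

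### A. A Checker with Linear Space

A *checker* is a deterministic Turing machine with one right-infinite tape. A configuration $\kappa$ is an infinite word over a finite alphabet $\Gamma$, in which the letter under the head carries the control state. One tape track has symbols in $\{0,1,\square\}$. Its longest binary prefix is the *address* $a(\kappa)$.

A run is specified by $w\in\Sigma^n$, a word $r\in(\{0,1\}^b)^n$, and an oracle $\pi:\{0,1\}^*\to\{0,1\}$. It starts from a fixed blank configuration $\kappa_0$. At step $h=0,1,\dots$, the checker receives the bit $\pi(a(\kappa_h))$ and the letter
$$e_h=(w_i,r_i,1\{i=n\}),\qquad i=1+(h\bmod n).$$
We write $\kappa_{h+1}=\operatorname{Next}(\kappa_h;e_h,\pi(a(\kappa_h)))$. Halted configurations stay unchanged.

**Lemma 6 (Checker).** There are a checker and positive integers $b,k,s$ with the following properties for all $n\ge2$.

(a) Every run keeps its head in the first $sn-1$ cells, and $\kappa_{n^k-1}$ is accepting or rejecting.

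(b) If $w\in\mathcal L$, some oracle makes the checker accept for every $r$.

(c) If $w\notin\mathcal L$, every oracle makes it reject for at least half of the words $r$.

*Proof.* Take the verifier of Proposition 1 (Appendix B), with $p=p(n)$ queries and proof $\pi_0$. Let $M$ be a one-tape polynomial-time machine that takes $(w,r,v)$, with $v\in\{0,1\}^p$, and writes the addresses $a_1,\dots,a_p$ and the verifier's decision on the answers $v$. Its computation table has polynomial size. Each entry below the first row is determined by the three entries above it.

Enlarge the oracle to hold $\pi_0$ and a purported computation table for every $r$. Addresses still have length $O(n)$. The checker copies $(w,r)$ to its tape in its first $n$ steps. It accepts exactly when, in the table for $r$:

1. the first row is the initial configuration on $(w,r,v)$ for some $v$;
2. every local rule holds;
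3. $v_j=\pi_0(a_j)$ for every $j$, with $a_j$ read from the last row; and
4. the decision is acceptance.

It stores only $w$, $r$ and a bounded number of addresses and counters. Hence it uses linear space and polynomial time for every oracle, which gives (a).

Correct tables give (b). Acceptance implies that the original verifier accepts $(w,r)$ with proof $\pi_0$, which gives (c). ∎

Extend $\operatorname{Next}$ to arbitrary infinite words over $\Gamma$ by performing one step at the leftmost letter that carries a control state. If there is none, leave the word unchanged. A move off the left end stays in place, and a move onto another control state overwrites it. This extension has two properties.

- **(N1)** A finite automaton can output letter $j$ of the result after reading letters $1,\dots,j+1$.
- **(N2)** If two words share a prefix containing a control state, their successors under the same inputs agree on a prefix of that length.

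### B. The Plant

Choose a rational $\eta\in(0,1)$ with
$$(1-\eta)^{2k+s+2}\ge\tfrac12, \tag{2}$$
and use the discount factor $\beta=1-\eta$.

1. **Codes.** A word $\mu\in(\{0,1\}^k)^n$ is a *code* if each of its $k$ tracks contains exactly one $1$. If these are at positions $i_1,\dots,i_k$, it encodes $h=\sum_j(i_j-1)n^{j-1}$.

   A finite automaton reading two words in parallel can recognize that they are codes, say of $h$ and $h'$. It can also decide whether $h=0$, $h=n^k-1$, $h'=h$ or $h'=h+1$. The last relation says that one marker moves one place right, all lower markers move from position $n$ to position $1$, and all higher markers stay.

2. **Random choices.** The plant secretly picks one of three equally likely modes: *pay*, *pair* or *relay*. In the last two it draws a length $n$ with probability $\eta(1-\eta)^{n-1}$. It also draws a uniform $r\in(\{0,1\}^b)^n$ and words $\mu,\mu'\in(\{0,1\}^k)^n$ with independent Bernoulli($\eta$) bits. These are generated one letter at a time, stopping with probability $\eta$ after each letter.

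3. **Observations.** Starting at time $1$, the agents see the following sequences.

   | Mode | Agent 1 | Agent 2 |
   |---|---|---|
   | pay | $\ast,\ast,\dots$ | $\ast,\ast,\dots$ |
   | pair | $(r_1,\mu_1),\dots,(r_n,\mu_n),\#,\#,\dots$ | $(r_1,\mu_1'),\dots,(r_n,\mu_n'),\#,\#,\dots$ |
   | relay | as in pair mode | $\ast^n,\#,\#$, then relayed symbols |

4. **Actions.** Each action lies in $\Sigma\times\{0,1\}\times\Gamma$, and the plant reads the relevant component.

   - In pair and relay modes, agent 1 supplies $\xi_1,\dots,\xi_n\in\Sigma$, then a bit $v$ at time $n+1$. It then supplies an infinite word $\kappa$, with letter $j$ at time $n+1+j$.
   - In pair mode, agent 2 supplies a word $\kappa'$ on the same schedule.
   - After observing $\ast^t$, agent 2 supplies a letter $x_t\in\Sigma$.
   - In relay mode, agent 2 sees the address symbol of letter $j$ of $\kappa$ at time $n+2+j$. When it first sees $\square$, it supplies a bit $v'$.

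5. **Payments.** Only pay mode has payments. It charges $\frac32x_t$ at time $t$ and continues with probability $1/(2\beta)$. Otherwise it enters a cost-free absorbing state. Thus
$$z(\tau)=\tfrac13\sum_{t\ge1}2^{-(t-1)}\,\tfrac32x_t=\operatorname{val}(x).$$

6. **Faults.** The fault is $1$ at any time when a check fails, and $0$ otherwise. Play continues after a failure.

   - **(C1)** In relay mode, $\xi_i=x_i$ at each time $i\le n$.

   The other checks apply only if $n\ge2$ and $\mu,\mu'$ are codes, of $h,h'$ respectively.

   - **(C2)** In relay mode, $v'=v$.
   - **(C3)** In pair mode, if $h=0$, then $\kappa=\kappa_0$.
   - **(C4)** In pair mode, if $h'=h$, then $\kappa'=\kappa$.
   - **(C5)** In pair mode, if $h'=h+1$, then $\kappa'=\operatorname{Next}(\kappa;e,v)$. Here $e=(\xi_i,r_i,1\{i=n\})$, where $i=1+(h\bmod n)$ is the marked position on the first track of $\mu$.
   - **(C6)** In pair mode, if $h=n^k-1$, no letter of $\kappa$ carries the rejecting state.

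Checks (C3)–(C6) are made letter by letter, with letter $j$ checked by time $n+j+2$. The plant stores its mode and phase, the state of the code automaton, $e$, $v$, and a bounded number of recent letters and flags. By (N1), this suffices. The plant is therefore finite and rational.

### C. Proof of Lemma 5

*Property (T1).* Write a point of $R$ as $\operatorname{val}(x)$. By Lemmas 3(a) and 6(b), for each $n\ge2$ there is an oracle $\pi_n$ with which the checker accepts $x_{1:n}$ for every $r$.

Let both agents supply the letters of $x$ until they see $\#$. After receiving $r$ and a code for $h$, an agent supplies $\pi_n(a(\kappa_h))$ and then $\kappa_h$, taken from the run on $(x_{1:n},r,\pi_n)$. After $\ast^n\#\#\,a\,\square$, agent 2 supplies $\pi_n(a)$. Every check passes, so $F=0$.

*Property (T2).* Fix $(\sigma,\tau)$. Feed $\sigma$ an infinite i.i.d. sequence of letters $(r_i,\mu_i)$ with the law above. Let $\xi$ be its output, and put $y(\sigma)=\mathbb E\operatorname{val}(\xi)$. The event $n\ge i$ is independent of the first $i$ of these letters. Hence (C1) and (2) give
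$$F\ge\tfrac13\sum_{i\ge1}(1-\eta)^{2(i-1)}\,\mathbb P(\xi_i\ne x_i)\ge\tfrac23\sum_{i\ge1}2^{-i}\,\mathbb P(\xi_i\ne x_i)\ge\tfrac23\|y(\sigma)-z(\tau)\|.$$

*Property (T3).* Fix $(\sigma,\tau)$ with $\phi(z(\tau))>0$, and take $n$ from Lemma 3(c). Define $\pi(a)$ to be the bit that $\tau$ supplies after $\ast^n\#\#\,a\,\square$. This oracle does not depend on $r$. By Lemma 6(c), the run on $(x_{1:n},r,\pi)$ rejects for at least half of the words $r$.

Fix such an $r$, and let $(\kappa_h)$ be its run. We claim that, for some mode and some pair of codes, a check fails by time $(s+1)n+2$. Suppose not.

Let $\xi^h,v^h,\kappa^h$ be the outputs of $\sigma$ on $r$ and the code for $h$. They are the same in pair and relay modes. Let $\kappa'^{\,h}$ be the corresponding output of $\tau$ in pair mode. By (C1), $\xi^h=x_{1:n}$ for every $h$.

Write $\equiv$ for agreement on the first $sn$ letters. We show by induction that $\kappa^h\equiv\kappa_h$. The base case is (C3).

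Suppose $\kappa^h\equiv\kappa_h$ with $h<n^k-1$. By Lemma 6(a), these letters contain the head, the address and its terminating $\square$. Thus (C2) gives $v^h=\pi(a(\kappa_h))$. Applying (C4), (C5) and (N2) in turn,
$$\kappa^{h+1}\equiv\kappa'^{\,h+1}\equiv\operatorname{Next}(\kappa^h;e_h,v^h)\equiv\kappa_{h+1}.$$
At $h=n^k-1$, the first $sn$ letters of $\kappa^h$ therefore carry the rejecting state. This violates (C6) and proves the claim.

For each rejecting $r$, select a mode and two codes as in the claim. The selected events, which specify the mode, $n$, $r$, $\mu$ and $\mu'$, are disjoint. Each has probability at least
$$2^{-bn}\cdot\tfrac13\,\eta^{2k+1}(1-\eta)^{(2k+1)n}.$$
On each, the discounted fault is at least $\beta^{(s+1)n+1}\ge\frac12(1-\eta)^{(s+1)n}$. Summing over the rejecting words and using (2),
$$F\ge\tfrac1{12}\eta^{2k+1}(1-\eta)^{(2k+s+2)n}\ge\tfrac1{12}\eta^{2k+1}2^{-n}\ge\tfrac1{72}\eta^{2k+1}\phi(z(\tau)).$$
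So (T2) and (T3) hold with $B=72\,\eta^{-(2k+1)}$. ∎

## V. Consequences for Duality and Planning

Throughout this section, $K\ge1$ and the discount factor is any fixed rational in $(0,1)$.

### A. Prescribing the Duality Gap

Call $g:[0,1]^K\to\mathbb R$ *certifiable* if some nondeterministic machine, given rational $x,y$ and an integer $q\ge1$, accepts when $g(x)\le y$ and never accepts when $g(x)>y+1/q$. Its time must be polynomial in $q$ and the input length. Every function that can be evaluated to accuracy $1/q$ in such time is certifiable.

**Theorem 7 (Prescribed Duality Gap).** Let $g:[0,1]^K\to[0,\infty)$ be Lipschitz and certifiable. Let $\Lambda$ be a positive integer at least as large as both $g(0)$ and the Lipschitz constant. There is a finite rational two-agent model with $K$ constraints such that, at every $x\in[0,1]^K$, Slater's condition holds with slack $1$ and
$$\underline L(x)=-\Lambda\langle\mathbf 1,x\rangle,\qquad \underline C(x)-\underline L(x)=g(x).$$

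*Proof.* The function $f(x)=g(x)-\Lambda\langle\mathbf 1,x\rangle$ is nonincreasing and $(K+1)\Lambda$-Lipschitz. Put $V=\{-1,2\}^K$ and
$$R=\{(f(x),x):x\in[0,1]^K\}\cup\{(-\Lambda\langle\mathbf 1,v\rangle,v):v\in V\}.$$

We first check that its upper set $U$ is certifiable. Given $z=(z_0,z')$ and $q$, accept if $z$ lies above one of the points indexed by $V$. Otherwise guess $x$ on the grid of mesh $1/(2q(K+1)\Lambda)$ in the cube. Check $x\le z'+q^{-1}\mathbf 1$, and test $f(x)\le z_0+1/(2q)$ to accuracy $1/(2q)$. If $z\ge(f(x^*),x^*)$, a nearest grid point to $x^*$ passes. Conversely, acceptance implies $z+q^{-1}\mathbf 1\in U$.

Take the model of Theorem 1(b). The point indexed by $v=-\mathbf 1$ gives Slater's condition. It is the only point indexed by $V$ that is feasible for a budget $x$ in the cube, and its cost is $\Lambda K\ge f(x)$. Hence $\underline C(x)=f(x)$.

For $\lambda\ge0$, the infimum of the Lagrangian can be taken over $R$. The choice $\lambda=\Lambda\mathbf 1$ gives $-\Lambda\langle\mathbf 1,x\rangle$. Write $x$ as a convex combination of $V$ and average the Lagrangian over the corresponding points. This shows that no $\lambda$ gives more. ∎

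For example, with one constraint, the gap on $[0,1]$ can be exactly $\sin(\pi x)$, or $|x-1/\pi|$, or the distance from $x$ to the middle-thirds Cantor set.

A subset of the cube is *effectively closed* if its complement in the cube is the trace of a computably enumerable union of rational open balls.

**Corollary 7.1 (Where Strong Duality Holds).** For $Z\subseteq[0,1]^K$, the following are equivalent.

(a) $Z$ is effectively closed.

(b) Some finite rational model with $K$ constraints satisfies Slater's condition on the cube and has $Z=\{x\in[0,1]^K:\underline C(x)=\underline L(x)\}$.

*Proof.* Assume (a). Suppose the enumerating machine finishes printing a ball with center $o_j$ and radius $\ell_j$ at step $j$. Summing over these steps, set
$$g(x)=\sum_j2^{-j}\min\{1,(\ell_j-\|x-o_j\|)^+\}.$$
This function is $1$-Lipschitz and vanishes exactly on $Z$. Simulating $O(\log q)$ steps evaluates it to accuracy $1/q$. Theorem 7 gives (b).

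Assume (b). Lemma 8 gives computable approximations to $J(\mathcal U)$, so the function $\phi$ of $\mathcal E$ is computable. Let $\bar u$ have slack $\zeta$ at budget $0$. For $x$ in the cube, the dual objective at $\lambda$ is at most $C(\bar u)-\zeta\langle\mathbf 1,\lambda\rangle$. Its supremum can therefore be restricted to a fixed compact box, and $\underline L$ is computable.

By weak duality, $x\notin Z$ exactly when $\phi(\underline L(x),x)>0$. The set where a computable function is positive is a computably enumerable union of rational balls. ∎

### B. Planning in a Fixed Model

Call an upper set *tractable* if the machine in Definition 2 can be chosen deterministic. The machine and its exponent may depend on the set.

**Corollary 7.2 (Complexity of Planning).** All finite rational models have tractable trade-off regions if and only if $\mathrm E=\mathrm{NE}$. The equivalence persists if one considers only models with two agents, one constraint, Slater's condition on $[0,1]$, and $\underline L(x)=-x$ there.

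*Proof.* Suppose $\mathrm E=\mathrm{NE}$, and normalize so that $R\subseteq[0,1]^m$. Given $(z,q)$, reject if $z$ has a negative coordinate. Otherwise cap its coordinates at $1$, which preserves membership in $U$ and cannot decrease $\phi$. Take the least $n$ with $3\cdot2^{-n}\le1/q$. Accept if the length-$n$ prefix of a binary expansion is in $\mathcal L$. This is correct by Lemma 3(a,b). It takes polynomial time because $\mathcal L\in\mathrm E$.

Conversely, let $A$ be a set of positive integers whose binary representations form a language in $\mathrm{NE}$. Define
$$g(x)=\sum_{j\notin A}\Big(\frac1{4j^2}-\Big|x-\frac1j\Big|\Big)^+ .$$
The open intervals $I_j$ with center $1/j$ and radius $1/(4j^2)$ are disjoint. Thus $g$ is $1$-Lipschitz and $g(0)=0$.

To certify $g$, first reject if $y<0$. If $x$ lies in no $I_j$ with $j\le q$, accept, since then $g(x)\le1/q$. If $x\in I_j$ with $j\le q$, accept when the $j$th tent has value at most $y$, or upon guessing a certificate for $j\in A$.

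Apply Theorem 7 with $\Lambda=1$. For $j\ge2$, put $z=(-1/j,1/j)$ and $q=13j^2$. If $j\in A$, then $z\in\mathcal E$. If $j\notin A$, then
$$\underline C\Big(\frac1j+\frac1q\Big)\ge-\frac1j+\frac1{4j^2}-\frac2q>-\frac1j+\frac1q,$$
so $z+q^{-1}\mathbf 1\notin\mathcal E$. Tractability would decide $A$ in time polynomial in $j$, giving $A\in\mathrm E$. ∎

## VI. Conclusion

Under bounded costs, the compactness argument of Khan and Subramanian yields everything that is true of trade-off regions in their general model. Finite rational data add only certifiability. Any stronger structural theorem needs further assumptions.

Our plants have hidden states, transitions of probability zero, and fines that may be large relative to the prescribed trade-off. We do not characterize the regions of fully observed, delayed-sharing or uniformly mixing models.

## Appendix A: Intermediary Results for Theorem 1

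**Lemma 8 (Compactness and Finite Approximation).** In a bounded model, $J(\mathcal U)$ is compact. In a finite rational model, one can compute from $q$ a finite rational set within Hausdorff distance $1/(2q)$ of $J(\mathcal U)$, and $\mathcal E$ is certifiable.

*Proof.* The first part follows [1]. The space $\mathcal U$ is a countable product of simplices, hence compact and metrizable. The probability of a joint history and action is a fixed factor times finitely many action probabilities. By Scheffé's lemma, the law of this pair at each time is continuous in $u$ in total variation. The conditional expected cost is bounded and independent of $u$. Discounting then makes $J$ continuous.

Now fix a finite rational model with joint-action set $\mathcal A$. Let $M\ge1$ be an integer bounding $\|(c,d)\|/(1-\alpha)$. Choose $T=O(1+\log q)$ with $M\alpha^T\le1/(4q)$, and let $J_T$ be the cost truncated at time $T$. Put $G=8qMNT|\mathcal A|$.

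Round each action distribution to one with denominator $G$, changing it by at most $|\mathcal A|/G$ in total variation. A coupling shows that $J_T$ changes by at most $2MNT|\mathcal A|/G=1/(4q)$. The vectors $J_T(u')$ of these grid profiles form the required approximation.

There are polynomially many trajectories of length $T$, as a function of $q$. A machine can therefore guess $u'$ and compute $J_T(u')$ exactly in polynomial time. It accepts if $J_T(u')\le z+(2q)^{-1}\mathbf 1$. This satisfies Definition 2. ∎

**Lemma 9 (Changing the Discount Factor).** A test for $R$ with discount factor $\beta$ yields one with any discount factor $\alpha\in(0,1)$. If the original test is finite rational and $\alpha$ is rational, the new test is finite rational.

*Proof.* Choose $\ell$ with $\beta^\ell\le\alpha$. One new step simulates $\ell$ old steps. An agent's new action is a plan that assigns an old action to each string of at most $\ell-1$ further observations. There are finitely many plans.

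The new payment and fault are their expected $\beta$-discounted totals over the block, given its initial state and the plans. Each agent then receives the $\ell$ observations generated for it. With probability $1-\beta^\ell/\alpha$, the plant enters a cost-free absorbing state.

Block $j$ has weight $\alpha^{j-1}(\beta^\ell/\alpha)^{j-1}=\beta^{\ell(j-1)}$. Each new pure policy induces an old pure policy of the same agent, and every old one arises in this way. The totals $z$ and $F$ are unchanged, so (T1)–(T3) persist. ∎

## Appendix B: The PCP Theorem Used

The following is the case $T(n)=2^{O(n)}$ of the PCP theorem for nondeterministic time $T$ in [10]; see also [11, Theorem 1.1]. Random strings, addresses and query lists are padded to uniform lengths.

**Proposition 1.** For every $\mathcal L\in\mathrm{NE}$, there are an integer $b$, a polynomial $p$ and a polynomial-time verifier with the following properties. Given $w$ of length $n\ge2$ and $r\in\{0,1\}^{bn}$, it computes $p(n)$ addresses in $\{0,1\}^{bn}$. It reads the bits of a proof $\pi_0$ at those addresses, and then accepts or rejects.

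- If $w\in\mathcal L$, some proof is accepted for every $r$.
- If $w\notin\mathcal L$, every proof is rejected for at least half of the strings $r$.
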